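# Parameter Learning from a Stochastic Turncoat: How Often May a Teacher Become a Liar?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning mechanism must locate a point of the unit interval from noisy left/right advice. Raghunath, Oommen and Kuipers showed that this is possible with a *stochastic teacher*, who is right with probability $p>1/2$, and with a *stochastic liar*, who is right with probability $1-p$, provided that the adviser keeps one role throughout. We determine how far this proviso can be relaxed. Our environment, a *turncoat*, picks its role before each answer. It knows the point, the query and the past, but not the coming noise. The mechanism knows $p$ and the limit imposed on changes of role.

Suppose that the changes have frequency at most $r$, up to an excess that is a sufficiently small fraction of the horizon. Then the point can be learned if and only if $r<p-1/2$, and we give an explicit formula for the optimal exponential rate of convergence. Suppose instead that there are at most $k$ changes, placed arbitrarily. For $p\le 3/4$ and $\delta\le 1/16$, finding the correct one of $n$ cells with error probability $\delta$ then takes

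$$\Theta\left(\frac{L}{\gamma^2}+\frac{(k^2L)^{1/3}}{\gamma^2}+\frac{k}{\gamma}\right),\qquad \gamma=2p-1,\quad L=\ln\frac n\delta,$$

queries. The lower bounds hold for randomized mechanisms that ask arbitrary yes/no questions. The matching mechanisms are deterministic and ask only for directions.

**Keywords:** Stochastic Point Location, Noisy Binary Search, Deceptive Environments, Non-stationary Environments, Lower Bounds.

## 1. Introduction

Imagine a robot looking for a point $\lambda^\star$ on a line, guided by an adviser who is either mostly right or mostly wrong. The CPL–ATS scheme of Raghunath, Oommen and Kuipers (1997) handles both cases. It spends one epoch finding out which adviser it has, and reverses all later advice if the adviser is a liar. A consistent liar is therefore as useful as a teacher.

The scheme relies on this consistency. If the teacher becomes a liar just after the first epoch, every later answer is misread. Bounds for searching with a limited number of corrupted answers do not help, since one change of role can affect arbitrarily many answers. We ask how many changes *any* mechanism can survive, and what they cost.

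We obtain three answers, all for a mechanism that knows $p$ and the limit on changes.

1. When changes are limited in frequency and bursts are small, the critical frequency is exactly $p-1/2$. Below it we find the exact optimal convergence rate (Theorem 1).
2. When only their total number is limited, the query complexity for $p\le3/4$ and $\delta\le1/16$ is the three-term expression in the abstract (Theorem 2). It can be polynomially larger than the cost of the same number of changes scheduled in advance (Theorem 3).
3. As $p\to1/2$ with a frequency of order $(2p-1)^2$, the optimal rates under the two kinds of limit have the same closed form (Theorem 4).

Both sides of the problem are governed by one statistic: the log-odds that the adviser is a teacher, clipped to a fixed interval. The worst environment changes role just often enough to keep the true log-odds in that interval. The best mechanism bets according to the clipped value.

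## 2. The Point Location Problem with a Turncoat

Fix $p\in(1/2,1)$ and put $\gamma=2p-1$. The interval $[0,1)$ is divided into $n\ge2$ cells $[(j-1)/n,\,j/n)$. The mechanism makes at most $T$ queries $x_t\in[0,1]$ and must then name the cell containing $\lambda^\star$. The true direction $\sigma(x)$ is $+1$ if $\lambda^\star\ge x$ and $-1$ otherwise.

At step $t$ the environment chooses a *role* $s_t$, equal to $+1$ for a teacher and $-1$ for a liar. The choice may be random, and may depend on $\lambda^\star$, on $x_t$ and on the whole past. A fresh independent coin $z_t\in\{\pm1\}$ with $\Pr(z_t=1)=p$ is then tossed. The mechanism sees only the answer

$$y_t=u_t\,\sigma(x_t),\qquad\text{where } u_t=s_tz_t .$$

Thus $u_t=1$ exactly when the answer is correct.

There is a *turn* at $t$ if $s_{t+1}\ne s_t$. The class $\mathcal E(r,k)$ consists of the environments that make at most $r\ell+k$ turns among any $\ell$ consecutive values of $t$, for every $\ell$. So $\mathcal E(0,k)$ allows $k$ turns in all, and $\mathcal E(0,0)$ is the setting of Raghunath et al. The *error* of a mechanism against a class is its largest probability of naming a wrong cell, over all $\lambda^\star$ and all environments in the class.

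Naming the cell estimates $\lambda^\star$ to within $1/(2n)$. Our lower bounds use only cell midpoints, so they also apply to any estimate with smaller error than this.

## 3. Related Work

Oommen (1997) introduced stochastic point location, and Raghunath et al. (1997) treated a liar. Zhang et al. (2017) and Glimsdal and Granmo (2019) later gave schemes that handle teachers and liars without a separate screening epoch. These are the closest works in subject. We know of no earlier bounds for an environment that changes role adaptively under a budget.

For a known teacher the problem is noisy binary search, which goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Its optimal rate is the capacity of the binary symmetric channel; for sharp bounds see Gu and Xu (2023) and Gretta and Price (2023). Spencer and Winkler (1992) found thresholds for an adversary who is charged for each lie, whereas ours is charged for each turn. Roles that follow a Markov chain independent of the coins give a Gilbert–Elliott channel (Mushkin & Bar-David, 1989). Our roles react to the coins.

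Rásonyi, Schachermayer and Warnung (2009), answering a question of Émery, showed that predictable signs can turn biased coins into fair ones. That phenomenon underlies our impossibility result. We determine how many sign changes are needed to stop a search, and how much a smaller number can hide.

Several of our tools are borrowed. Shayevitz and Feder (2009) drove Horstein's bisection with a sequential predictor of the noise. Our pivot update and short list are a signed version of those of Gretta and Price (2023). The backtracking walk in Section 6 is due to Feige et al. (1994). Clipped likelihood ratios are an established filter for jump processes (Khasminskii & Lazareva, 1992). The main new step is Lemma 4, which shows that the clipped filter and an explicit environment are optimal against each other.

## 4. Point Location with Clipped Evidence

We first define the statistic, and then build an environment and a mechanism from it.

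### 4.1 Notations and Definitions

Logarithms are natural. Put $\eta=\operatorname{artanh}\gamma$ and

$$C(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)\le x^2 .$$

Thus $C(\gamma)$ is the optimal rate for a fixed teacher.

Fix $A\ge0$, put $a=\tanh A$, and let $[x]$ be the point of $[-A,A]$ nearest to $x$. For a sign string $u$, define

$$X_1=0,\qquad \tilde X_t=X_t+\eta u_t,\qquad X_{t+1}=[\tilde X_t].$$

Step $t$ is an *overflow* if $|\tilde X_t|>A$. The *bets* and the *score* of $u$ are

$$b_t=\gamma\tanh X_t,\qquad S_T(u)=\sum_{t=1}^T\ln(1+b_tu_t).$$

The letter $K$ denotes the number of turns inside the stretch of steps under discussion. For a martingale involving an arbitrary environment, the increment at step $t$ has mean zero given everything up to and including $s_t$.

### 4.2 Construction of the Environment

The environment $E_A$ chooses $s_1$ uniformly. If step $t$ is an overflow and $s_t$ has the sign of $\tilde X_t$, it turns with probability

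$$\frac{\tilde a_t-a}{1+\tilde a_t},\qquad\text{where }\tilde a_t=\tanh|\tilde X_t| .$$

It never turns otherwise. For example, $E_0$ turns with probability $\gamma/(1+\gamma)$ after each answer that was in character, meaning $z_t=1$.

**Lemma 1.** *The following hold under $E_A$.*

*(a) $\mathbb E[s_t\mid u_1,\dots,u_{t-1}]=\tanh X_t$. Hence $u_t$ has conditional mean $b_t$, and a string $u$ has probability $2^{-T}e^{S_T(u)}$.*

*(b) At an overflow, $\Pr(\text{turn at }t\mid u_1,\dots,u_t)=(\tilde a_t-a)/2\le\gamma(1-a^2)/2$.*

*(c) At an overflow with $t<T$, $\Pr(\text{turn at }t\mid u_1,\dots,u_T)\le2\gamma$.*

*Proof.* Assume (a) at time $t$, so that the conditional law of $s_t$ is proportional to $e^{sX_t}$. The likelihood of $u_t$ is proportional to $e^{\eta su_t}$, so the posterior mean of $s_t$ is $\tanh\tilde X_t$. Without an overflow this proves (a) at time $t+1$.

At an overflow of sign $e$, the role $e$ has posterior probability $(1+\tilde a_t)/2$. Turning moves mass $(\tilde a_t-a)/2$ to the other role and leaves $(1+a)/2$. This proves (a) and the equality in (b). The inequality follows from $\tilde a_t\le(a+\gamma)/(1+a\gamma)$.

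Given $u_1,\dots,u_t$ and $s_{t+1}$, the later signs are independent of $s_t$. A turn requires $s_{t+1}=-e$. The probability in (c) is therefore at most

$$\Pr(\text{turn at }t\mid u_1,\dots,u_t,\ s_{t+1}=-e)=\frac{\tilde a_t-a}{1-a}\le2\gamma .\qquad\square$$

Given a class $\mathcal E(r,k)$, the *restrained* $E_A$ follows $E_A$ until a turn would break the constraint, and never turns from then on. It belongs to the class, and it agrees with $E_A$ whenever $E_A$ obeys the constraint.

Now fix the random choices of a mechanism that asks $T$ arbitrary yes/no questions, and let $\lambda^\star$ be the midpoint of cell $j$. An answer string $y$ determines the questions. It therefore determines the string $u^j(y)$ that marks the correct answers, and the map $y\mapsto u^j(y)$ is a bijection. Both versions of $E_A$ generate $u$ without looking at the questions, so

$$\Pr\nolimits_j(y)=\Pr\big(u=u^j(y)\big).\tag{1}$$

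### 4.3 Construction of the Learning Mechanism

The mechanism first produces a short list of cells, and then tests the cells on it.

*Signed bisection.* Every query is a cell boundary, so each cell $j$ has a well-defined correctness string $u^j$ and a current bet $b^j$ computed from it. Each cell also has a weight $w_j$, initially $1/n$. One step is as follows.

1. Put $F(i)=\sum_{j>i}w_jb^j-\sum_{j\le i}w_jb^j$. Since $F(n)=-F(0)$, there is a least $i\ge1$ with $F(i-1)F(i)\le0$. Call cell $i$ the *pivot*.
2. Put $G=\sum_{j>i}w_jb^j-\sum_{j<i}w_jb^j$. Query the left endpoint of the pivot and receive $y_t$.
3. Multiply $w_j$ by $1+b^ju^j_t$ for each $j\ne i$, and replace $w_i$ by $w_i-y_tG$.

**Lemma 2.** *In $T$ steps, the true cell is the pivot at least $(S_T(u)-\ln n)/(2\eta)$ times.*

*Proof.* We have $F(i-1)F(i)=G^2-(w_ib^i)^2$, so $|G|\le\gamma w_i$. Every weight is thus multiplied by at least $1-\gamma$ and stays positive. The other cells together gain $y_tG$, so the total weight stays $1$.

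The true cell's weight is multiplied by $1+b_tu_t$ unless it is the pivot. In that case the factor is at least $\frac{1-\gamma}{1+\gamma}(1+b_tu_t)=e^{-2\eta}(1+b_tu_t)$. If this happens $v$ times, then $1\ge n^{-1}e^{S_T-2\eta v}$. □

*The alternation test.* To decide whether $\lambda^\star\in[x,x')$, make $h+1$ queries $x,x',x,\dots$ and accept if $\sum_{t=1}^hy_ty_{t+1}<0$. The product $\sigma(x)\sigma(x')$ is $-1$ exactly when $\lambda^\star\in[x,x')$. The test is therefore correct whenever $\sum u_tu_{t+1}>0$.

**Lemma 3.** *In every environment,*
$$\sum_{t=1}^hu_tu_{t+1}\ge\gamma(\gamma h-2K)+M,$$
*where $M$ is a sum of $h+1$ martingale increments bounded by $4$.*

*Proof.* Write $u_tu_{t+1}=u_ts_{t+1}(z_{t+1}-\gamma)+\gamma s_ts_{t+1}z_t$. The last term is at least $\gamma^2+\gamma(z_t-\gamma)-2\gamma\mathbf 1[\text{turn at }t]$. Sum over $t$ and collect the multiples of each $z_t-\gamma$. □

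## 5. Convergence When Turns Are Limited in Frequency

Lemma 4 shows that a turn costs the score at most a fixed amount, and that every turn of $E_A$ costs exactly that amount. Lemma 5 computes the turn frequency and the score of $E_A$. Theorem 1 combines them.

**Lemma 4.** *There are constants $g\le C(\gamma)$ and $\mu\ge0$, depending only on $p$ and $A$, such that in every environment*

$$S_T\ge gT-\mu K-\mu+M_T .$$

*Here $M_T$ is a martingale whose increments are bounded in terms of $p$ and $A$. Under $E_A$ we also have $S_T\le gT-\mu K+\mu+M_T$.*

*Proof.* Put $W_t=s_tX_t$. Clipping and $\tanh$ are odd, so

$$s_tX_{t+1}=[W_t+\eta z_t],\qquad b_tu_t=\gamma z_t\tanh W_t .$$

For $w\in[-A,A]$ and a coin $z$, define

$$f(w)=\mathbb E\ln(1+\gamma z\tanh w),\qquad P\phi(w)=\mathbb E\,\phi([w+\eta z]).$$

The function $b\mapsto\mathbb E\ln(1+bz)$ has derivative $(\gamma-b)/(1-b^2)$. Hence $f$ is increasing and at most $C(\gamma)$.

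Two clipped walks driven by the same coins merge after $\lceil2A/\eta\rceil$ consecutive coins equal to $+1$. So $P^jf$ converges to a constant $g\le C(\gamma)$, uniformly and geometrically fast. The function $V=\sum_{j\ge0}(P^jf-g)$ is therefore bounded and satisfies $V=f-g+PV$. It is nondecreasing because $P$ preserves monotonicity. Put $\mu=V(A)-V(-A)$.

By the equation for $V$, the quantities

$$\ln(1+b_tu_t)+V(s_tX_{t+1})-V(W_t)-g$$

are bounded martingale increments. Calling their sum $M_T$, we obtain

$$S_T=gT+M_T+V(W_1)-V(s_TX_{T+1})-\sum_{t<T}\big(V(s_tX_{t+1})-V(s_{t+1}X_{t+1})\big).$$

Any two values of $V$ differ by at most $\mu$, and a term of the last sum vanishes unless there is a turn at $t$. This gives the first inequality. At a turn of $E_A$ we have $s_tX_{t+1}=A$ and $s_{t+1}X_{t+1}=-A$, so the term equals $\mu$. This gives the second. □

To state the rate, choose an integer $N\ge0$ with $N\eta\le2A\le(N+1)\eta$. Put

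$$B=(N+1)\eta-A,\qquad\alpha=\frac{\tanh A+\tanh B}{\tanh(A+\eta)+\tanh B}.$$

For a function $\phi$, write $\langle\phi\rangle=\alpha\phi(A+\eta)+(1-\alpha)\phi(B)-\phi(A)$. Define

$$\tau=\frac{\langle x\tanh x\rangle}{\gamma\eta},\qquad r_A=\frac{\langle\tanh x\rangle}{2\tau},\qquad R_A=\frac{\langle\ln\cosh x\rangle}{\tau}-\ln\cosh\eta.\tag{2}$$

**Lemma 5.** *Under $E_A$, almost surely $K/T\to r_A$ and $S_T/T\to R_A$. Moreover,*

$$R_A=g-\mu r_A.\tag{3}$$

*Both limits are continuous in $A$. We have $r_0=\gamma/2$, $R_0=0$, $R_A>0$ for $A>0$, and $r_A\to0$ as $A\to\infty$.*

*Proof.* The pair $(X_t,s_t)$ is a finite Markov chain, and the state $(A,+1)$ is reachable from every state. By the ergodic theorem both ratios converge almost surely to constants. We may compute these from expectations.

By Lemma 1(a), $X_t$ is itself a Markov chain, symmetric under negation. From $X_t=x$, the next sign equals $u$ with probability

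$$\frac{1+\gamma u\tanh x}{2}=\frac{\cosh(x+\eta u)}{2\cosh x\cosh\eta}.\tag{4}$$

It follows that $\tanh\tilde X_t$ has conditional mean $\tanh x$, and $\tilde X_t\tanh\tilde X_t$ has conditional mean $x\tanh x+\gamma\eta$.

After the chain first reaches $\pm A$, cut it into cycles. A cycle starting at $A$ ends when $\tilde X_t$ first equals $A+\eta$ or $-B$. Cycles starting at $-A$ are the mirror images. There is no overflow before the last step of a cycle, and the next cycle starts at $\pm A$ because $B\ge A$. Up to reflection, the cycles are independent and identically distributed.

Optional stopping, applied to the two conditional means, shows that a cycle from $A$ ends at $A+\eta$ with probability $\alpha$ and has mean length $\tau$. By Lemma 1(b), its mean number of turns is $\langle\tanh x\rangle/2$. By (4), its score telescopes and has mean $\langle\ln\cosh x\rangle-\tau\ln\cosh\eta$. The renewal-reward theorem now gives the limits in (2), and Lemma 4 gives (3).

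The formulas are continuous on each closed interval $N\eta\le2A\le(N+1)\eta$. At a shared endpoint they compute the same limits, so they agree. The values at $A=0$ follow by substitution. Since $\tau\ge1$, we have $r_A\le(1-a)/2\to0$. Finally, each score increment has conditional mean $C(b_t)\ge0$, which equals $C(\gamma a)$ at the start of a cycle. Hence $R_A\ge C(\gamma a)/\tau$. □

For $0<r<\gamma/2$, let $A(r)$ be the largest $A$ with $r_A=r$, and define $R(r)=R_{A(r)}>0$. For $r\ge\gamma/2$, put $A(r)=0$ and $R(r)=0$.

**Theorem 1.** *Fix $p\in(1/2,1)$ and $r>0$, and let $T\to\infty$.*

*(i) If $0<\rho<R(r)$, there is $\beta>0$ such that a deterministic mechanism for $n=\lceil e^{\rho T}\rceil$ cells has error $e^{-\Omega(T)}$ against $\mathcal E(r,\beta T)$.*

*(ii) If $\rho>R(r)$ and $\beta>0$, every mechanism for $n=\lceil e^{\rho T}\rceil$ cells has error $1-o(1)$ against $\mathcal E(r,\beta T)$.*

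*(iii) If $r\ge p-1/2$ and $\beta>0$, every mechanism for any number $n$ of cells has error at least $1-1/n-o(1)$ against $\mathcal E(r,\beta T)$.*

*Parts (ii) and (iii) allow randomization and arbitrary yes/no questions.*

*Proof.* Take $A=A(r)$ and write $R=R(r)$, noting that $R<1$.

(i) Put $\varepsilon=(R-\rho)/4$ and require $\mu\beta\le\varepsilon/2$. Run signed bisection for $T_1=\lceil(1-\varepsilon)T\rceil$ steps. By Lemma 4 and (3),

$$S_{T_1}\ge RT_1-\mu(\beta T+1)+M_{T_1}.$$

By Azuma's inequality, except with probability $e^{-\Omega(T)}$, this is at least $(R-2\varepsilon)T\ge\ln n+\varepsilon T$.

List the cells that were the pivot at least $\varepsilon T/(2\eta)$ times. There are at most $\Lambda=\lceil2\eta/\varepsilon\rceil$ of them. By Lemma 2 the true cell is among them.

Apply the alternation test to each listed cell with $h=\lfloor\varepsilon T/(2\Lambda)\rfloor$, and output the first cell accepted. The tests fit into the remaining steps when $T$ is large. If $\beta$ is small enough, then in each test

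$$\gamma h-2K\ge(\gamma-2r)h-2\beta T\ge(\gamma-2r)h/2 .$$

By Lemma 3 and Azuma's inequality, all tests are correct except with probability $e^{-\Omega(T)}$.

(ii) By Lemma 5, with probability $1-o(1)$ the number of turns of $E_A$ up to time $t$ is within $\beta T/2$ of $r_At$ for all $t\le T$. Since $r_A\le r$, the restrained $E_A$ then agrees with $E_A$. It thus suffices to bound the probability of success against $E_A$.

Choose the cell uniformly and let $R<\rho'<\rho$. Once the mechanism's random choices are fixed, each of the $2^T$ answer strings leads to one output cell. By (1) and Lemma 1(a), the probability of success is at most

$$\Pr(S_T>\rho'T)+e^{\rho'T}/n,$$

which tends to zero.

(iii) Here $A=0$, so the score vanishes identically. By (1), the answers of $E_0$ are uniform whichever cell is true. Restraining $E_0$ changes probabilities by $o(1)$, as in (ii). □

## 6. Convergence When Turns Are Limited in Number

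We now allow $k$ turns at arbitrary times and seek bounds that are uniform in all parameters. Throughout this section $\gamma\le1/2$, and all implied constants are absolute. Lemma 6 gives the alternation test a longer memory. Theorem 2 uses this test in a backtracking search and proves the result optimal. Theorem 3 compares it with the case of scheduled turns.

**Lemma 6.** *For every $\kappa\ge0$ there is a deterministic test of whether $\lambda^\star\in[x,x')$ that uses*

$$O\big((\kappa+1)/\gamma+(\kappa+1)^{2/3}/\gamma^2\big)$$

*queries and satisfies $\Pr(\text{the test errs and }K\le\kappa)\le1/100$, conditionally on any past.*

*Proof.* Let $N\ge1$ be an integer with $\gamma N\le1/2$, and put $D=N(N+1)$. In each of $h$ rounds, query $x$ and then $x'$. Quantities belonging to the second query carry primes. Let $Y_1=0$, and let $Y_{i+1}$ be $Y_i+y_i$ clipped to $[-N,N]$. Accept if $\sum Y_iy_i'<0$.

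Let $U_i$ be the same clipped walk driven by $u_i$. Then $Y_i=\sigma(x)U_i$, so the test is correct whenever $Z=\sum U_iu_i'$ is positive.

Define $V$ on $\{-N,\dots,N\}$ by $V(0)=0$ and $V(w+1)-V(w)=v(w)$, where

$$v(w)=\big(D-w(w+1)\big)\big(1-\gamma(2w+1)/3\big).$$

These increments lie in $[0,4D/3]$, so any two values of $V$ differ by at most $3ND$. Let $P$ be the transition operator of the clipped walk with steps $z$. Because $v(N)=v(-N-1)=0$, the following holds for all $|w|\le N$:

$$\begin{aligned}PV(w)-V(w)&=p\,v(w)-(1-p)\,v(w-1)\\&=-w+\tfrac23\gamma D-\tfrac13\gamma^2w\,(2D-2w^2-1)\\&\ge-w+\tfrac13\gamma D .\end{aligned}$$

Put $W_i=s_iU_i$. Since $s_iU_{i+1}$ is $W_i+z_i$ clipped, $\xi_i=V(s_iU_{i+1})-PV(W_i)$ is a martingale increment, and $|\xi_i|\le3D$. The inequality above becomes

$$W_i\ge\tfrac13\gamma D+V(W_i)-V(s_iU_{i+1})+\xi_i .$$

The $V$ terms telescope except where $s_{i+1}\ne s_i$, which happens at most $K$ times. Also,

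$$U_iu_i'\ge\gamma W_i-2\gamma N\,\mathbf 1[s_i'\ne s_i]+s_i'U_i(z_i'-\gamma).$$

Summing, and using $D\ge2$, gives

$$Z\ge\tfrac13\gamma^2Dh-4\gamma ND(K+1)+M .$$

Here $M$ is the sum of the $2h$ increments $\gamma\xi_i$ and $s_i'U_i(z_i'-\gamma)$, each bounded by $3N$. Take

$$h=\left\lceil\max\left\{\frac{24N(\kappa+1)}{\gamma},\ \frac{6000}{\gamma^4N^2}\right\}\right\rceil .$$

If $K\le\kappa$ and $Z\le0$, then $M\le-\gamma^2N^2h/6$. By Azuma's inequality this has probability at most $\exp(-\gamma^4N^2h/1296)\le1/100$.

Finally, let $\nu=1/\big(2\gamma(\kappa+1)^{1/3}\big)$ and $N=\max\{1,\lfloor\nu\rfloor\}$. Then $\gamma N\le1/2$ and $\nu/2\le N\le1+\nu$, which gives the stated length. □

**Theorem 2.** *Let $1/2<p\le3/4$, $n\ge2$, $0<\delta\le1/16$ and $L=\ln(n/\delta)$, and let $k\ge0$ be an integer. The least number of queries that achieves error at most $\delta$ against $\mathcal E(0,k)$ is*

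$$\Theta\left(\frac{L+(k^2L)^{1/3}}{\gamma^2}+\frac k\gamma\right).$$

*The upper bound is attained deterministically, for any partition of $[0,1)$ into $n$ intervals of the form $[x,x')$. The lower bound allows randomization and arbitrary yes/no questions.*

*Proof of the upper bound.* Form a balanced binary tree whose leaves are the cells in order, and associate with each node the union of its cells. Below each leaf attach an infinite path of copies of that leaf.

Start at the root and make $m=\lceil50L\rceil$ moves. In each move, test every child of the current node by Lemma 6 with $\kappa=8k/m$. Go to the first child accepted. If none is accepted, go to the parent, or stay if at the root. At the end, output any cell of the current node.

Call the copy of the true cell at depth $m$ the *goal*. A move whose tests are all correct reduces the distance to the goal by one. Any other move increases it by at most one. If at most $m/4$ moves contain a wrong test, the final distance is therefore at most $m/2$. Since $\lceil\log_2n\rceil\le m/2$, the output is then correct.

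At most $m/8$ tests contain more than $\kappa$ turns. For each move, the conditional probability that it contains a wrong test with at most $\kappa$ turns is at most $1/50$. By the Azuma–Hoeffding inequality, there are more than $m/8$ such moves with probability at most

$$e^{-2m(1/8-1/50)^2}\le e^{-m/50}\le\delta .$$

There are at most $2m$ tests. The query bound follows from $m(\kappa+1)=8k+m$ and $m(\kappa+1)^{2/3}\le4(k^2m)^{1/3}+m$.

*Proof of the lower bound.* Suppose that $T$ queries suffice. Let $N\ge0$ be the least integer with

$$2N+1\ge\frac{36\gamma T}{k+1}.\tag{5}$$

Take $A=N\eta$ and put $J=T\gamma^2a^2$. We claim that

$$J\ge L/128.\tag{6}$$

The integer walk $U_t=X_t/\eta$ starts at $0$, and clipping at an overflow lowers its square by $2N+1$. If $Q$ is the number of overflows, then under any law of $u$,

$$(2N+1)\,\mathbb EQ\le T+2\sum_t\mathbb E[U_tu_t].\tag{7}$$

*Case 1: $n\ge1/\delta$.* Under $E_A$ we have $\mathbb E[U_tu_t]\le N\gamma a\le A^2$. Also $(1-a^2)(1+2A^2)\le2$, because $\cosh^2A\ge1+A^2$. Lemma 1(b), (7) and (5) now give

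$$\mathbb EK\le\frac{\gamma T}{2N+1}\le\frac{k+1}{36}.$$

Thus $E_A$ differs from its restrained version with probability at most $1/36$, and the mechanism errs against $E_A$ with probability less than $1/2$.

Choose the cell uniformly. Let $I$ be the mutual information between the cell and the answers, given the mechanism's random choices. Fano's inequality and $n\ge16$ give

$$I\ge\tfrac12\ln n-\ln2\ge\tfrac14\ln n\ge L/8 .$$

On the other hand, (1) and Lemma 1(a) give

$$I\le T\ln2-H(u)=\mathbb ES_T=\sum_t\mathbb E\,C(b_t)\le J,$$

where $H$ denotes entropy. This proves (6).

*Case 2: $n<1/\delta$.* Call a string $u$ *good* if

$$S_T(u)\ge-J-3\sqrt J\qquad\text{and}\qquad\Pr\nolimits_{E_A}(K>k\mid u)\le1/2 .$$

Draw $u$ uniformly. Since $|b_t|\le1/2$, we have $S_T\ge\sum b_tu_t-J$. This sum has mean zero and variance at most $J$, so the first condition fails with probability at most $1/9$. By Lemma 1(c),

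$$\Pr\nolimits_{E_A}(K>k\mid u)\le\frac{2\gamma Q(u)}{k+1}.$$

For uniform $u$, (7) and (5) bound the mean of the right side by $1/18$. So the second condition also fails with probability at most $1/9$.

Fix the mechanism's random choices. For at least $5/9$ of all answer strings $y$, both $u^1(y)$ and $u^2(y)$ are good. The restrained $E_A$ produces each good string with probability at least $2^{-T-1}e^{-J-3\sqrt J}$. Every answer string leads to an error for cell $1$ or for cell $2$. By (1), after averaging over the random choices,

$$2\delta\ge\tfrac14e^{-J-3\sqrt J}.$$

Hence $J+3\sqrt J\ge\ln\frac1{8\delta}\ge\max\{\ln2,\ L/8\}$. The bound $\ln 2$ forces $\sqrt J\ge1/5$, so $J+3\sqrt J\le16J$. This again proves (6).

We now read the three terms off (6).

- Since $a<1$, we have $T\ge L/(128\gamma^2)$.
- Since $J>0$, we have $N\ge1$. The minimality of $N$ in (5) gives $1\le N<36\gamma T/(k+1)$, and so $T>k/(36\gamma)$.
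- Since $a\le N\eta\le2\gamma N$, we have $L/128\le4\cdot36^2\,\gamma^6T^3/(k+1)^2$. Thus $T=\Omega\big((k^2L)^{1/3}/\gamma^2\big)$. □

The dependence on $k$ improves if the environment cannot react to its coins.

**Theorem 3.** *In the setting of Theorem 2, suppose that the roles are fixed in advance, though unknown to the mechanism. Then $O\big((L+\sqrt{kL})/\gamma^2+k\big)$ queries suffice.*

*Proof.* Use the same tree search with a different test. The test has $h$ blocks, each with $d\le\gamma^{-2}$ queries at $x$ and $d$ at $x'$. In each block multiply the two sums of answers, and accept if the total of these products is negative.

After removing the factor $\sigma(x)\sigma(x')$, the products are independent. Each has second moment at most $(d+\gamma^2d^2)^2\le4d^2$. Its mean is $\gamma^2d^2$ if the block has no turn, and at least $-\gamma^2d^2$ otherwise.

Take $h=\lceil\max\{4\kappa,\ 1600/(\gamma^4d^2)\}\rceil$. If the test contains at most $\kappa$ turns, Chebyshev's inequality bounds its error by $16/(\gamma^4d^2h)\le1/100$. With $d=\max\{1,\lfloor\gamma^{-2}(\kappa+1)^{-1/2}\rfloor\}$, its length is $O(\kappa+\sqrt{\kappa+1}/\gamma^2)$. Summing over at most $2m$ tests completes the proof. □

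For example, with $n$ and $\delta$ fixed and $k=\lceil\gamma^{-4}\rceil$, scheduled turns cost $O(\gamma^{-4})$ queries, while a turncoat forces $\Theta(\gamma^{-5})$.

## 7. Evaluation of the Optimal Rate

We evaluate formula (2) near the threshold, for a sample value of $p$, and for weak advisers.

### 7.1 Explicit Values

When $2A\le\eta$, we may take $N=0$, and every cycle in Lemma 5 is a single step. Then $r_A=(\gamma-a)/2$ and $R_A=C(\gamma a)$. The proof of Theorem 1 works with any $A$ satisfying $r_A=r$, so all such $A$ give the same rate. Therefore

$$R(r)=C\big(\gamma(\gamma-2r)\big)\qquad\text{for}\quad\gamma-\tanh(\eta/2)\le2r\le\gamma .$$

The rate thus vanishes quadratically at the threshold. Table 1 gives values for $p=0.8$, one of the cases simulated by Raghunath et al. About one turn in 24 answers already costs more than half the rate.

| $2A/\eta$ | Turn frequency $r$ | Optimal rate $R(r)$ | $R(r)/C(\gamma)$ |
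|---|---|---|---|
| 4 | 0.0228 | 0.1170 | 0.61 |
| 3 | 0.0410 | 0.0846 | 0.44 |
| 2 | 0.0727 | 0.0502 | 0.26 |
| 1 | 0.1333 | 0.0201 | 0.10 |
| 0 | 0.3000 | 0 | 0 |

Table 1: Rounded values of (2) for $p=0.8$, where $\eta=\ln2$ and $C(\gamma)\approx0.1927$.

### 7.2 Weak Advisers and Arbitrary Bursts

Let $R^\circ(r)$ be the supremum of the $\rho>0$ for which $\lceil e^{\rho T}\rceil$ cells can be searched with vanishing error against $\mathcal E(0,\lfloor rT\rfloor)$. Set $R^\circ(r)=0$ if there is no such $\rho$. This class puts no limit on bursts.

**Theorem 4.** *There is an absolute constant $c$ such that, for $1/2<p\le3/4$ and $0<r<\gamma/2$,*

$$R(r)-c\gamma r\le R^\circ(r)\le R(r).$$

*If $w>0$ is fixed, $r=\gamma^2/(\sinh w+w)$ and $\gamma\to0$, then both $R(r)/C(\gamma)$ and $R^\circ(r)/C(\gamma)$ tend to*

$$\frac{\sinh w-w}{\sinh w+w}.$$

*Proof.* For $A>A(r)$ we have $r_A<r$, so $E_A$ respects the budget with probability $1-o(1)$. The argument for Theorem 1(ii) gives $R^\circ(r)\le R_A$. Letting $A$ decrease to $A(r)$ proves the upper bound.

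Let $c$ be the constant in the upper bound of Theorem 2, and let $0<\rho<R(r)-c\gamma r$. Since $R(r)\le\gamma^2$, this implies $cr/\gamma<1$. For a small $\varepsilon>0$, reserve $T_2=\lceil(cr/\gamma+\varepsilon)T\rceil$ queries. Spend the others first on signed bisection with $A=A(r)$.

By Lemma 4, (3) and $g\le\gamma^2$, with probability $1-o(1)$ the score is at least

$$R(r)T-\gamma^2T_2-o(T)\ge\ln n+\varepsilon T .$$

Lemma 2 then gives a list of at most $2\eta/\varepsilon$ cells that contains the true one. Their endpoints cut $[0,1)$ into a bounded number of intervals. Theorem 2 with $\delta=1/T$ finds the right interval in at most $crT/\gamma+o(T)\le T_2$ queries. This proves the lower bound.

Now fix $A>0$ and let $\gamma\to0$. For smooth $\phi$ we have $\langle\phi\rangle=\omega\,(\phi'(A)+O(\eta))$, where $\omega=\alpha\eta+(1-\alpha)(B-A)>0$. The factor $\omega$ cancels in $r_A$ and $R_A$, leaving

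$$\frac{r_A}{\gamma^2}\to\frac1{\sinh2A+2A},\qquad\frac{R_A}{\gamma^2}\to\frac{\sinh2A}{\sinh2A+2A}-\frac12 .$$

By Theorem 1, $R$ is nonincreasing in $r$. Taking $A$ slightly above and slightly below $w/2$, and using $C(\gamma)\sim\gamma^2/2$, gives the limit for $R$. The limit for $R^\circ$ follows because $c\gamma r=O(\gamma^3)$. □

## 8. Conclusions

Learning from teachers and liars does not require a fixed role. When bursts are small, it remains possible exactly as long as the role changes with frequency below $p-1/2$, and (2) gives the best convergence rate. For a total budget of turns we have determined the query complexity up to absolute constants when $p\le3/4$ and $\delta\le1/16$. In both settings the lower bounds come from one family of environments, which never look at the queries.

Two questions remain open. Theorem 4 fixes the rate under arbitrary bursts only to within $O(\gamma r)$, so its exact value at a fixed $p$ is not determined. Our mechanisms also use $p$ and the limit on turns, and we have not determined the cost of doing without this knowledge.
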